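\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}^{*}}
\newcommand{\Eu}{\mathbb{E}^{-}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\lot}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Truthful Online Combinatorial Auctions for All Arrival Orders\\
Need Polynomially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an online combinatorial auction, buyers with independent XOS valuations over $m$ items arrive one at a time. A seller who knows the distributions can post prices that earn half of the optimal welfare in every arrival order. A seller who ignores incentives needs only one sample per buyer to earn a constant fraction in every order. For a single order that is fixed and known beforehand, $O(\log\log m)$ samples were recently shown to suffice for a truthful mechanism. We ask how many samples a truthful mechanism needs in order to be good for all orders.

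Our main result is that it needs polynomially many. Given $k$ samples per buyer, every truthful-in-expectation online mechanism loses a factor $\Omega(\sqrt{\log m/\log(k\log m)})$ in its worst order. The mechanism may use personalized, adaptive lotteries over bundles, and it may be told the order before the auction starts. The order depends on the samples, but not on the actual valuations or on the mechanism's coins. A constant ratio therefore requires $m^{\Omega(1)}$ samples, and we show that $O(m)$ suffice. Our second result concerns an unknown order that is fixed before the samples are drawn. If buyers who want nothing do not show up, a constant ratio still requires $\Omega(\log m/\log\log m)$ samples. The proofs show that the arrival order can pass a message to a buyer through any feasible allocation rule, and that a truthful mechanism has to let her act on it.
\end{abstract}

\section{Introduction}

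In an online combinatorial auction, a seller holds $m$ indivisible items and $n$ buyers come one at a time. Buyer $i$ has a valuation $v_i$ over bundles, drawn independently from a distribution $D_i$. The seller must give each buyer a bundle on arrival, and aims to maximize the sum of the values. For XOS valuations and known distributions, Feldman, Gravin, and Lucier \cite{FGL15} showed that posted item prices earn half of the expected optimum. Their mechanism is truthful, and one price vector serves every arrival order.

D\"utting, Kesselheim, Lucier, Reiffenh\"auser, and Singla \cite{DKLRS24} studied what is left of this result when the seller has only samples. They gave a constant-competitive algorithm that uses one sample per buyer but is not truthful. They also gave a truthful $(2+\eps)$-competitive mechanism that uses polynomially many samples, and asked whether a truthful constant ratio is possible with polylogarithmically many samples, or with one. Rubinstein and Singla \cite{RS26} recently brought the number of samples down to $O(\log\log m)$.

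Both truthful mechanisms are trained for one arrival order. They choose prices at which each item sells with probability about one half, and this probability depends on who comes first. The prices of \cite{FGL15} have no such dependence. Neither does the single-sample algorithm of \cite{DKLRS24}, as we explain below. This leads to the following question.

\begin{quote}
\emph{How many samples are needed to learn a truthful mechanism that is constant-competitive in every arrival order?}
\end{quote}

We make two contributions.
\begin{enumerate}
\item \emph{All orders.} Polynomially many samples are necessary and sufficient. The lower bound applies to every mechanism that is truthful in expectation, with no limit on computation or communication. Truthfulness thus raises the sample complexity from $1$ to $m^{\Theta(1)}$.
\item \emph{One unknown order.} Suppose that the order is fixed before the samples are drawn, but the seller does not know it and does not see buyers who want nothing. Then $\Omega(\log m/\log\log m)$ samples are necessary, which is exponentially more than for a known order.
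\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lcl}
\toprule
Arrival order & Algorithms & Truthful mechanisms\\
\midrule
Fixed and known & $1$ & $O(\log\log m)$ \cite{RS26}\\
Fixed and unknown & $1$ & $O(\log m)$\\
Fixed and unknown, with no-shows & $1$ & $\Omega(\log m/\log\log m)$ and $O(m)$\\
All orders & $1$ & $m^{\Omega(1)}$ and $O(m)$\\
\bottomrule
\end{tabular}
\caption{Samples per XOS buyer for a constant competitive ratio. The middle column is due to \cite{DKLRS24}. The last three entries of the right column are proved here.}
\end{table}

\subsection{Tentative Bundles and Incentives}\label{sec:tentative}

The algorithm of \cite{DKLRS24} gives each buyer a tentative bundle and a bid on each item in it. These depend only on her own valuation, the samples, and the algorithm's coins. Each item then goes to the first buyer whose bid beats a threshold taken from the samples. The samples can be processed in any order, whatever the actual order is (see also \cite{CD26}). Moreover, the analysis counts an item only when exactly one bid beats its threshold. The guarantee therefore holds for all orders at once, and buyers who want nothing play no part in it.

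This algorithm is not truthful, because a buyer would choose her tentative bundle differently if she knew which items were gone. Once she may do so, her demand depends on the earlier buyers, and hence on the order. A seller could try to limit this dependence by rationing items at random, by charging nonlinear prices, or by making buyers commit to lotteries. Our lower bounds show that none of these devices is enough.

\subsection{Learning for All Orders}

We call a mechanism $\alpha$-competitive \emph{for all orders} if its expected welfare in the worst order, averaged over the samples, is at least $\E[\OPT]/\alpha$. Thus the order is chosen after learning and before the actual valuations are drawn.

\begin{theorem}\label{thm:main}
Consider a truthful-in-expectation online mechanism for XOS buyers that uses $k\ge1$ samples per buyer and is $\alpha$-competitive for all orders. Then
\[
\alpha=\Omega\left(\sqrt{\frac{\log m}{\log(k\log m)}}\right).
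\]
This holds even if the order is announced before the first buyer arrives, $n\le m^5$, and each $D_i$ is supported on at most two valuations.
\end{theorem}

A constant ratio $\alpha$ thus needs $m^{\Omega(1/\alpha^2)}$ samples, and polylogarithmically many samples leave a ratio of $\Omega(\sqrt{\log m/\log\log m})$. With known distributions the ratio in this model is $2$, so the loss comes from having to learn.

The theorem also applies to \emph{order-oblivious} secretary algorithms \cite{AKW14}. Such an algorithm first observes a random subset of the buyers and then serves the others in adversarial order. A constant ratio is possible without incentives \cite{DKLRS24}, and a truthful ratio of $O(\log\log m)$ is possible if the whole order is random \cite{RS26}.

\begin{corollary}\label{cor:secretary}
Every truthful-in-expectation order-oblivious secretary algorithm for XOS combinatorial auctions has competitive ratio $\Omega(\sqrt{\log m/\log\log m})$.
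\end{corollary}

We now outline the proof.

\head{Levels and Targets.}
Buyers arrive in levels of equal total welfare. Each level wants far fewer items than the one before and values them far more. Each buyer is present with such a small probability that the samples miss most of the wanted items. Suppose that a few buyers in every level also wanted a \emph{target} item that a later level needs. A seller who served many levels would then give away the items of the last level, so only a constant number of levels could be served. The targets cannot simply be written into the valuations, because the samples would reveal them. We put them into the order.

\head{Sending a Message Through the Seller.}
A seller who aims for ratio $\alpha$ can offer each item to each of its first $\alpha$ claimants with the same probability. Those claimants learn nothing about one another. But an item with $C\gg\alpha$ claimants cannot be offered to all of them at this rate. Such collisions are rare, yet a buyer who wants many items takes part in many of them. By choosing which of her competitors come before her, we create a faint pattern in the bundle she receives. Her valuation lists one random pattern for every possible target, and the order selects one of these.

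\head{Acting on the Message.}
The buyer's valuation is close to additive. It includes a bonus for the item whose pattern appears in her bundle, and a penalty for bundles that do not show exactly one pattern. We use weak monotonicity three times. First, the seller cannot cancel the pattern on average. Second, it cannot hide the pattern by mixing over distorted bundles. Third, it must allocate the target at a rate comparable to that of the buyer's ordinary items.

\subsection{A Single Unknown Order}

The order in Theorem~\ref{thm:main} reacts to the samples. Our second result removes this dependence. In the model \emph{with no-shows}, the order is fixed before the samples are drawn and is unknown to the seller. A buyer whose valuation is identically zero does not come, and the seller does not notice her turn passing.

\begin{theorem}\label{thm:noshow}
In the model with no-shows, every truthful-in-expectation online mechanism for XOS buyers that uses $k\ge1$ samples per buyer has competitive ratio
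\[
\Omega\left(\sqrt{\frac{\log m}{k\log\log m}}\right).
\]
The same bound holds if all buyers come, in a fixed unknown order, but do not reveal their identities.
\end{theorem}

We complement the lower bounds with two posted-price mechanisms, both built on the analysis of \cite{FGL15}.

\begin{proposition}\label{prop:upper}
For XOS buyers there are universally truthful $O(1)$-competitive posted-price mechanisms that use
(i) $O(m)$ samples and static prices, for all orders, and
(ii) $O(\log m)$ samples, for a fixed unknown order in which every buyer comes and reveals her identity.
\end{proposition}

\subsection{Further Related Work}

\noindent\textbf{Prophet Inequalities from Samples.}
Azar, Kleinberg, and Weinberg \cite{AKW14} derived single-sample prophet inequalities from order-oblivious secretary algorithms. Rubinstein, Wang, and Weinberg \cite{RWW20} obtained the optimal ratio $2$ for one item. Kaplan, Naori, and Raz \cite{KNR22} gave a constant ratio for matching when the order is chosen after the sample. For XOS buyers and one sample, Chawla and Dang \cite{CD26} improved the ratio $576$ of \cite{DKLRS24} to $6\sqrt3$, and Cristi and Zhang \cite{CZ26} obtained $2$ for a fixed unknown order. These XOS algorithms are not truthful. For a fixed known order, one sample gives a truthful ratio of $O(\log\log m)$ \cite{RS26}. Our lower bounds do not apply to that model, and they show that the guarantees of \cite{RS26} cannot be carried over to ours.

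\head{The Cost of Truthfulness Online.}
With known distributions, online algorithms can be turned into pricing mechanisms \cite{BHKKO24}. Separations between algorithms and mechanisms are known when the items arrive online \cite{BBR10,DSS18}. Lower bounds that argue directly about the menu facing one buyer go back to Dobzinski \cite{Dob11}, and to Dughmi and Vondr\'ak \cite{DV11} for lotteries. Those bounds concern value queries. Geometric value levels are a standard source of logarithmic losses for item prices, as in \cite{BMW16}. Our choice of biases in \eqref{eq:bias} inverts erasure noise, as is done in population recovery \cite{DRWY12}.

\section{Preliminaries}

\noindent\textbf{Valuations.}
Let $M=[m]$ be the set of items. A valuation $v:2^M\to\mathbb{R}_+$ is XOS if it is the maximum of finitely many nonnegative additive functions, called clauses. Sums and maxima of XOS valuations are XOS. The profile $\mathbf v$ is drawn from $D=D_1\times\dots\times D_n$. We write $\OPT$ for its maximum welfare and assume $\E[\OPT]<\infty$. Logarithms written $\log$ have base two.

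\head{Online Mechanisms.}
A mechanism first receives $k$ independent profiles from $D$, which we denote by $\mathbf s$. The buyers then arrive in an order $\omega$. Each reveals her identity, reports an XOS valuation, and irrevocably receives a bundle of unallocated items. Payments may be set at the end. Let $\ALG(\mathbf s,\omega)$ be the expected welfare under truthful reports, over $\mathbf v$ and the mechanism's coins.

\head{Competitive Ratio.}
The mechanism is $\alpha$-competitive \emph{for all orders} if
$\E_{\mathbf s}[\min_\omega\ALG(\mathbf s,\omega)]\ge\E[\OPT]/\alpha$
for every $D$. It is $\alpha$-competitive \emph{for a fixed order} if
$\min_\omega\E_{\mathbf s}[\ALG(\mathbf s,\omega)]\ge\E[\OPT]/\alpha$
for every $D$. The order is \emph{known} if the mechanism receives $\omega$ together with the samples. In the model with no-shows, buyers with zero valuation are deleted from the arrival sequence.

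\head{Truthfulness and Weak Monotonicity.}
A mechanism is \emph{truthful in expectation} if, for all samples, orders, and reports of the others, each buyer maximizes her expected value minus payment by reporting truthfully. The expectation is over all coins of the mechanism. This class contains the \emph{universally truthful} mechanisms, which are truthful for every outcome of the coins.

The \emph{history} of a buyer is the input that the mechanism has received before her report. Fix a history, and let $\lot(v)$ be the distribution of her bundle when she reports $v$. Adding the two incentive constraints between $v$ and $v'$ cancels the payments and gives \emph{weak monotonicity} \cite{Roc87,BCL06}:
\begin{equation}\label{eq:wmon}
\E_{S\sim\lot(v)}[v(S)-v'(S)]\ \ge\ \E_{S\sim\lot(v')}[v(S)-v'(S)].
\end{equation}
This is the only consequence of truthfulness that we use.

\section{A Hard Market for Truthful Mechanisms}

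We construct a random market in two versions. Version I gives Theorem~\ref{thm:main} and version II gives Theorem~\ref{thm:noshow}. We analyze them together. All constants in $O(\cdot)$ are absolute.

\subsection{Parameters and Valuations}

By ignoring some items, we may assume that $m$ is a power of two. Let $\lambda=1$ in version I and $\lambda=k+1$ in version II. Let $p$ be the largest power of two that is at most $1/(2k\log m)$, and put
\[
C=\left\lfloor\sqrt{\frac{\log m}{125\,\lambda\log(1/p)}}\right\rfloor .
\]
We will prove a ratio of $\Omega(C)$, so we may assume that $C$ exceeds any given constant. Set
\[
\eps=\frac1C,\quad L=\lambda C,\quad r=p^{-25C},\quad \gamma=(p\eps)^C,\quad
\xi=1-(1-p)^k,\quad \beta=\frac{1}{8\lambda p r^4}.
\]
For each \emph{level} $\ell\in[L]$, define the integers $m_\ell=m/r^{5(\ell-1)}$, $n_\ell=pm_\ell/r$, and $N_\ell=n_\ell r$. These choices give
\begin{equation}\label{eq:params}
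m_\ell\ge r^5,\qquad \xi\le kp\le\frac{\eps^2}{2\lambda},\qquad Lp\le\eps,\qquad
\beta\le r^{-3},\qquad \lambda p\beta n_\ell=\frac{N_{\ell+1}}8 .
\end{equation}
Four more quantities depend on the level, which we omit from their notation:
\[
\chi=\Pr[\mathrm{Bin}(n_\ell-1,r/m_\ell)=C-1],\qquad q=\lfloor r\chi/2\rfloor,\qquad
\Delta=\gamma q,\qquad R=Cr/\Delta .
\]
We have $\chi\ge(p/C)^{C-1}(1-p)\ge\gamma$ and $q\ge r\chi/4$. Since $\eps^2\ge p$, it follows that $C\le R\le4C/\gamma^2\le p^{-4C}$. Therefore
\begin{equation}\label{eq:large}
r\ge 9^4R^6\qquad\text{and}\qquad r\ge 2R^2\ln(2m).
\end{equation}
In particular, $\Delta\ge C^6$ and $(4R+4)/r\le\eps$.

\head{Types.}
A \emph{type} consists of a set $A$ of $r$ items, weights $a_c\in[1,2]$ for $c\in A$, and signs $\sigma_{jc}\in\{-1,1\}$ for $j\in M\setminus A$ and $c\in A$. A buyer of this type \emph{claims} the items of $A$. For a bundle $S$ and an item $j\notin A$, define
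\[
\rho(S)=\frac{|S\cap A|}{r},\qquad
Y_j(S)=\frac1\Delta\sum_{c\in S\cap A}\sigma_{jc},\qquad
d_j(S)=\max_{j'\notin A}\bigl|Y_{j'}(S)-\rho(S)\ind[j'=j]\bigr| .
\]
So $d_j(S)$ is small when $S$ has a prescribed correlation with row $j$ of the signs and little correlation with the other rows. The valuation of the type is $v=v^0+h$, where
\begin{equation}\label{eq:val}
v^0(S)=4R\cdot\ind[S\ne\emptyset]+\sum_{c\in S\cap A}a_c,\qquad
h(S)=\max_{j\notin A}\bigl(4\cdot\ind[j\in S]-C\,d_j(S)\bigr).
\end{equation}
The function $h$ contains the bonus and the penalty. The term $4R\cdot\ind[S\neq\emptyset]$ is there only to make $v$ XOS. The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:xos}
The valuation $v$ is XOS, and $|S\cap A|\le v(S)\le2|S\cap A|+\eps r$. The function $h$ takes values in $[-2R,4]$ and changes by at most $1$ when an item of $A$ is added.
\end{lemma}

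We draw the weights independently with density $f(x)=2\sin^2(\pi x)$ on $[1,2]$. Averaged over these weights, the allocation probabilities hardly depend on $h$.

\begin{lemma}[Stability]\label{lem:stable}
Fix $A$, $\sigma$, and a rule $\lot$ that satisfies \eqref{eq:wmon}. For random weights, let $S\sim\lot(v)$ and $S^0\sim\lot(v^0)$. Then
$\sum_{c\in A}\bigl|\Pr[c\in S]-\Pr[c\in S^0]\bigr|\le\eps\Delta$.
\end{lemma}

\subsection{The Market and Proof Overview}

Level $\ell$ has $n_\ell$ buyers. The market is drawn in three steps. Every draw uses fresh randomness.

\head{Step 1: Basic Variables.}
For each level $\ell$, draw a uniform set $M_\ell\subseteq M$ of size $m_\ell$. Each buyer $i$ of this level draws a uniform set $A_i\subseteq M_\ell$ of size $r$, and her weights. She is \emph{present} with probability $p$ and \emph{revealed} with probability $\xi$. (Being revealed will mean appearing in some sample.) Let $H_\ell$ be the set of items claimed by buyers of levels $\ell,\dots,L$, whether or not they are present.

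\head{Step 2: Times and Targets.}
Each buyer $i$ draws a uniform \emph{time} $\tau_i\in[0,1]$. If her level is $\ell<L$, she is \emph{marked} with probability $\beta$, and she draws a uniform \emph{target} $z_i\in H_{\ell+1}$. An item of $A_i$ is \emph{crowded} if exactly $C$ buyers of level $\ell$ claim it. She draws a uniform set $Q_i$ of $q$ crowded items of $A_i$, called her \emph{probes}. If there are fewer than $q$, then $Q_i=\emptyset$.

Two buyers of the same level are adjacent if their sets intersect. Buyer $i$ of level $\ell<L$ is \emph{steered} if all of the following hold:
\begin{enumerate}
\item[(a)] she is marked, and no other marked buyer is within distance two of her;
\item[(b)] $|Q_i|=q$, and no other buyer of level $\ell$ claims two items of $A_i$;
\item[(c)] $\tau_i\le1-\eps$, and no buyer of level $\ell$ claims $z_i$;
\item[(d)] in version I, she is not revealed.
\end{enumerate}
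For a probe $c$ of a steered buyer $i$, let $K_c$ be the set of its $C-1$ other claimants of level $\ell$. In version I the probe is \emph{live} if no buyer of $K_c$ is revealed. In version II all these probes are live.

\head{Step 3: Signs.}
Given Steps 1 and 2, all signs are independent. They are uniform, with one exception. If $i$ is steered and $c$ is a live probe of $i$, then her sign $\sigma_{z_ic}$ has mean
\begin{equation}\label{eq:bias}
\gamma\Bigl(1-\prod_{u\in K_c}\psi_u\Bigr),\qquad\text{where}\qquad
\psi_u=\begin{cases}1/p&\text{if }\tau_u<\tau_i,\\[2pt]
\dfrac{1-\tau_i/p}{1-\tau_i}&\text{otherwise.}\end{cases}
\end{equation}
By (c) we have $|\psi_u|\le1/(p\eps)$, so this mean lies in $[-1,1]$.

\head{The Seller.}
A present buyer of level $\ell$ has valuation $v/(pN_\ell)$, with $v$ as in \eqref{eq:val}. At the start, the \emph{seller} learns the identities and types of the revealed buyers. In version I it also learns their times. The present buyers then arrive by increasing level, and by increasing time within a level. Each announces her identity and time, reports a valuation, and receives a bundle of unallocated items. The seller is \emph{monotone} if \eqref{eq:wmon} holds after every history.

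\begin{theorem}\label{thm:market}
In both versions of the market, $\E[\OPT]\ge\lambda C/2$, and every monotone seller has expected welfare $O(\lambda)$.
\end{theorem}

\head{Proof Overview.}
Fix a monotone seller and a level $\ell<L$. Let $i$ be a uniformly random buyer of that level, and drop the subscript $i$ from her variables. Since \eqref{eq:wmon} is invariant under scaling, we write $\lot(v)$ for her lottery when she reports $v/(pN_\ell)$. Let $S\sim\lot(v)$ be her actual bundle. Let $S^0\sim\lot(v^0)$ be a \emph{reference bundle}, drawn after the same history with fresh coins. We use two averages:
\begin{align*}
\Eu[X]&=\E[X\mid i\text{ is present, unrevealed, and unmarked}],\\
\Es[X]&=\E[X\cdot\ind[i\text{ is steered}]\mid i\text{ is present, unrevealed, and marked}].
\end{align*}
Under both, the history of $i$ does not depend on her weights. So we may apply Lemma~\ref{lem:stable} after fixing all the other variables of the market.

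The \emph{service rate} of level $\ell$ is $\rho_\ell=\Eu[\rho(S)]$. An item is \emph{clean} if no revealed buyer claims it. The proof has two main steps. A steered buyer finds the pattern of her target in her bundle, and she then receives the target at a rate proportional to the service rate.

\begin{lemma}\label{lem:read}
$\Es[d_z(S)]=O(\eps)$.
\end{lemma}

\begin{lemma}\label{lem:take}
$\Es\bigl[\ind[z\in S\text{ and }z\text{ is clean}]\bigr]\ge\rho_\ell/8-O(\eps)$.
\end{lemma}

Since an item can be allocated only once, Lemma~\ref{lem:take} will bound the sum of the service rates.

\subsection{What the Seller Cannot See}

\begin{lemma}\label{lem:uniform}
Conditional on the basic variables, all signs are independent and uniform.
\end{lemma}

\begin{proof}
Condition also on the marks, the targets, the probes, and the times of the marked buyers. This determines the steered buyers and their live probes. By (a) and (b), the sets $K_c$ of all these probes are pairwise disjoint and contain only unmarked buyers. The times of those buyers are still independent and uniform, so the signs are independent. Finally, $\E[\psi_u]=\tau_i/p+(1-\tau_i/p)=1$, so \eqref{eq:bias} has mean zero.
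\end{proof}

Let $i$ be a present and unrevealed buyer of level $\ell$. A buyer of level at least $\ell$ is \emph{seen} if she is revealed or has arrived before $i$. An item of $H_\ell$ is \emph{untouched} if it is clean, no seen buyer claims it, and it is not the target of a seen steered buyer of level $\ell$. Write $H^\circ_\ell$ for the set of clean items in $H_\ell$.

\begin{lemma}[Symmetry]\label{lem:sym}
Let $\ell<L$.
\begin{enumerate}
\item[(i)] Fix two items $c,c'$ and restrict to the event that both are untouched. Exchange $c$ and $c'$ in the basic variables of levels above $\ell$, and in all variables of level $\ell$ except the signs of seen buyers. This leaves the history of $i$ unchanged and preserves the joint distribution of the history and these variables.
\item[(ii)] Condition on the seller's initial information, all variables of levels at most $\ell$, the set $H_{\ell+1}$, and the number $|H^\circ_L|$. Then $H^\circ_L$ is a uniform subset of $H^\circ_{\ell+1}$ of that size.
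\end{enumerate}
\end{lemma}

\begin{proof}
Given the basic variables, the remaining variables of different levels are independent. Among those of levels above $\ell$, the seller has so far seen only the signs of revealed buyers and, in version I, their times. These are independent and uniform. In version II this follows from Lemma~\ref{lem:uniform}, and in version I it follows from (d). We may therefore keep them fixed and disregard the other non-basic variables of these levels.

For (i), the construction treats all items alike, so relabeling preserves the distribution of the variables in question. A seen buyer of level $\ell$ claims neither item, and her rows $c$ and $c'$ are uniform. Leaving her signs in place therefore preserves the distribution too, and no seen type changes. The levels below $\ell$ depend on the others only through $H_\ell$, which contains both items and does not change. The event that both items are untouched is itself invariant.

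For (ii), exchange two clean items of $H_{\ell+1}$ in the basic variables of levels above $\ell$. This changes no revealed type and does not change $H_{\ell+1}$, so the same argument applies.
\end{proof}

Marking a buyer rarely affects anything that the seller sees before her report. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}[Coupling]\label{lem:couple}
Let $X\ge0$ be a function of $S^0$ and of the variables of Steps 1 and 2 other than the mark of $i$. Then $\Es[X]\le\Eu[X]$. If $X\le1$, then also $\Es[X]\ge\Eu[X]-O(\eps)$.
\end{lemma}

Let $U$ be the set of untouched items in $A$. By (c), no item of $A$ is the target of a steered buyer of level $\ell$. Hence $U$ is determined by $A$ and the history, where we take the history to include the types of the buyers who have arrived.

An item of $A$ can lie outside $U$ only if another buyer claims it. This has probability at most $Lp$. A probe can lie outside $U$ only if a buyer of another level claims it, or if one of its $C-1$ other claimants of level $\ell$ is present or revealed. Therefore
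\begin{equation}\label{eq:U}
\Es\bigl[|A\setminus U|/r\bigr]\le\eps,\qquad
\Es\bigl[|Q\setminus U|/q\bigr]\le Lp+C(p+\xi)\le2\eps .
\end{equation}
Also, with the convention $0/0=0$, every bundle $T$ satisfies
\begin{equation}\label{eq:density}
\Bigl|\frac{|T\cap U|}{|U|}-\rho(T)\Bigr|\le\frac{|A\setminus U|}{r}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:read}: Reading the Order}

We first prove the bound for the reference bundle, and then transfer it to the actual bundle.

\head{The Pattern in the Reference Bundle.}
Suppose that $i$ is present, unrevealed, and steered. Let $Q'$ be the set of her live probes, and let $K=\bigcup_{c\in Q'}K_c$. Call a crowded item \emph{full} if all of its $C$ claimants of level $\ell$ are present. Let $\Phi$ be the set of full items in $A$.

Let $\G$ record which buyers of $K$ have arrived before $i$. Let it also record every variable of the market, except the signs of $i$ and the times and presence of the buyers of $K$ who have not arrived. The history of $i$ is a function of $\G$. In version I this uses the fact that $K$ contains no revealed buyer.

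The buyers of $K$ are unmarked and are adjacent to no other steered buyer. Their times and presence thus affect no other recorded variable. Given $\G$, those who have not arrived are independent, each conditioned only on not having arrived. We claim that
\[
\E[\psi_u\mid\G]=\Pr[u\text{ is present}\mid\G]/p\qquad\text{for all }u\in K.
\]
If $u$ has arrived, both sides equal $1/p$. Otherwise the right side is $(1-\tau)/(1-\tau p)$, and the left side is
\[
\frac{\tau(1-p)/p+(1-\tau/p)}{1-\tau p}=\frac{1-\tau}{1-\tau p}.
\]

Given $\G$, the bundle $S^0$ is independent of the omitted variables. So, given $\G$ and $S^0$, the signs of $i$ are independent, and $Y_j(S^0)$ has mean zero for $j\ne z$. By \eqref{eq:bias} and $\Delta=\gamma q$, the mean of $Y_z(S^0)$ is
\[
\frac1q\sum_{c\in S^0\cap Q'}\Bigl(1-\frac{\Pr[c\in\Phi\mid\G]}{p^{C-1}}\Bigr).
\]
Each $Y_j(S^0)$ is a sum of at most $r$ independent terms in $[-1/\Delta,1/\Delta]$. By Hoeffding's lemma, the largest deviation of the $Y_j(S^0)$ from their means has expectation at most $\sqrt{2r\ln(2m)}/\Delta$. This is at most $\eps$ by \eqref{eq:large}. Hence
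\begin{equation}\label{eq:three}
\Es[d_z(S^0)]\le\eps+\Es\Bigl[\Bigl|\frac{|S^0\cap Q'|}{q}-\rho(S^0)\Bigr|\Bigr]
+\frac{\Es[|S^0\cap\Phi|]}{p^{C-1}q}.
\end{equation}

\head{Probes Look Like Other Items.}
Apply Lemma~\ref{lem:sym}(i) to pairs of items in $U$. Given that $i$ is steered, and given her history, $A$, and $|Q\cap U|$, the set $Q\cap U$ is a uniform subset of $U$. It remains so given $S^0$, which depends in addition only on her weights and on coins. Thus $|S^0\cap Q\cap U|$ is hypergeometric, with mean $|Q\cap U|\cdot|S^0\cap U|/|U|$ and variance at most $q$. Note that $Q\cap U\subseteq Q'\subseteq Q$. By \eqref{eq:U} and \eqref{eq:density}, the middle term of \eqref{eq:three} is at most
\[
\frac1{\sqrt q}+2\,\Es\bigl[|Q\setminus U|/q\bigr]+\Es\bigl[|A\setminus U|/r\bigr]=O(\eps).
\]

\head{Full Items Are Scarce.}
The expected number of full items at level $\ell$ is $n_\ell r\chi p^C/C$, and each goes to at most one buyer. A buyer is present, unrevealed, and unmarked with probability at least $p/2$. Therefore
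\[
\Eu[|S\cap\Phi|]\le2r\chi p^{C-1}/C\le8\eps\,p^{C-1}q .
\]
By Lemma~\ref{lem:stable}, replacing $S$ with $S^0$ adds at most $\eps\Delta\le\eps p^{C-1}q$. By Lemma~\ref{lem:couple}, the last term of \eqref{eq:three} is then at most $9\eps$. We conclude that
\begin{equation}\label{eq:ref}
\Es[d_z(S^0)]=O(\eps).
\end{equation}

\head{The Pattern in the Actual Bundle.}
Let $d(S)=\min_jd_j(S)$. Apply \eqref{eq:wmon} to $v$ and $v^0$. Since $h(S)\le4-Cd(S)$ and $h(S^0)\ge-Cd_z(S^0)$, we get
\begin{equation}\label{eq:dmin}
\Es[d(S)]\le\Es[d_z(S^0)]+4\eps=O(\eps).
\end{equation}
So $S$ shows the pattern of some item, and it remains to see that this item is $z$. The function $\rho-Y_z$ is additive, with coefficients of absolute value at most $2/\Delta$. By Lemma~\ref{lem:stable} and \eqref{eq:ref},
\begin{equation}\label{eq:linear}
\Es[\rho(S)-Y_z(S)]\le\Es[\rho(S^0)-Y_z(S^0)]+2\eps=O(\eps).
\end{equation}
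Finally, every bundle satisfies
\[
d_z(S)\le2d(S)+\rho(S)-Y_z(S).
\]
If $z$ attains the minimum in $d(S)$, this follows from $\rho(S)-Y_z(S)\ge-d(S)$. Otherwise it follows from $d_z(S)\le d(S)+\rho(S)$ and $Y_z(S)\le d(S)$. Together with \eqref{eq:dmin} and \eqref{eq:linear}, this proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:take}: Taking the Target}

\noindent\textbf{The Target Is Often Untouched.}
We first show that
\begin{equation}\label{eq:fresh}
\Es\bigl[\rho(S)\ind[z\text{ is untouched}]\bigr]\ge\rho_\ell/2-O(\eps).
\end{equation}
Each of the $N_{\ell+1}$ claims of level $\ell+1$ is shared with another buyer of that level with probability at most $p$. By Markov's inequality, $|H_{\ell+1}|\ge N_{\ell+1}/2$ with probability at least $1-2p$. The levels above $\ell$ make at most $2N_{\ell+1}$ claims in total, so in this case $z$ has on average at most four claimants from those levels. It has a claimant from the other levels with probability at most $Lp$. Hence $z$ is clean with probability $1-O(\eps)$.

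Let $Z$ be the set of targets of the other marked buyers of level $\ell$ who are present or, in version II, revealed. The number of these buyers is binomial, with mean at most $\lambda p\beta n_\ell=N_{\ell+1}/8$. By Chebyshev's inequality, $|Z|\le N_{\ell+1}/4\le|H_{\ell+1}|/2$ with probability $1-O(\eps)$. When $i$ is unmarked, her target affects nothing else. Using Lemma~\ref{lem:stable} in the second step, we get
\[
\Eu\bigl[\rho(S^0)\ind[z\notin Z\text{ and }z\text{ is clean}]\bigr]
\ge\Eu[\rho(S^0)]/2-O(\eps)\ge\rho_\ell/2-O(\eps).
\]
If $i$ is steered, a clean target outside $Z$ is untouched. Lemmas~\ref{lem:couple} and~\ref{lem:stable} now give \eqref{eq:fresh}.

\head{Exchanging the Target with a Claimed Item.}
Let $W$ be the event that $z$ is untouched and $U\ne\emptyset$. On $W$, draw $c$ uniformly from $U$, independently of $S$. For an event $F$, write $P(F)=\Es[\ind[W\cap F]]$. Let $T^{cz}$ be the bundle obtained from $T$ by exchanging $c$ and $z$, and put $v'(T)=v(T^{cz})$.

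Consider the exchange of $c$ and $z$ in Lemma~\ref{lem:sym}(i). It keeps the history, keeps $i$ steered, and replaces $v$ with $v'$. Her target becomes $c$, and $U$ becomes $(U\setminus\{c\})\cup\{z\}$, which has the same size. So $z$ is as likely to be drawn from the new set as $c$ was from the old one. Under $P$, the triples $(\text{history},v,v')$ and $(\text{history},v',v)$ therefore have the same distribution. The averages of the two sides of \eqref{eq:wmon} are then negatives of each other, which gives
\begin{equation}\label{eq:swap}
\Es\bigl[\ind[W]\,(v(S)-v(S^{cz}))\bigr]\ge0 .
\end{equation}

Call $S$ \emph{good} if $\rho(S)\ge2d_z(S)+4\eps$, and \emph{bad} otherwise. For $j\ne z$, the triangle inequality gives $d_j(S)+d_z(S)\ge\rho(S)$. If $S$ is good, then $d_j(S)\ge d_z(S)+4\eps$ for all $j\neq z$. In that case $z$ attains the maximum in both $h(S)$ and $h(S\cup\{z\})$.

We bound $v(S)-v(S^{cz})$ with Lemma~\ref{lem:xos}. It is zero if $S$ contains both items or neither. In the other two cases, all the bundles that we compare are nonempty.
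\begin{itemize}
\item If $z\in S$ and $c\notin S$, then $v(S)\le v(S\cup\{c\})\le v(S^{cz})+4$.
\item If $c\in S$ and $z\notin S$, then $v(S^{cz})\ge v(S\cup\{z\})-3\ge v(S)+4\cdot\ind[S\text{ is good}]-3$.
\end{itemize}
Substituting into \eqref{eq:swap},
\begin{align*}
0&\le4P(z\in S,\,c\notin S)-P(c\in S,\,z\notin S)+4P(c\in S,\,S\text{ is bad})\\
&\le4P(z\in S)-P(c\in S)+4P(c\in S,\,S\text{ is bad}).
\end{align*}
By \eqref{eq:U}, \eqref{eq:density}, and \eqref{eq:fresh}, we have $P(c\in S)\ge\rho_\ell/2-O(\eps)$. By \eqref{eq:U}, \eqref{eq:density}, and Lemma~\ref{lem:read},
\[
P(c\in S,\,S\text{ is bad})\le\Es\bigl[\rho(S)\ind[S\text{ is bad}]\bigr]+\eps
\le2\,\Es[d_z(S)]+5\eps=O(\eps).
\]
Hence $P(z\in S)\ge\rho_\ell/8-O(\eps)$. Untouched items are clean, so the lemma follows.\qed

\subsection{Proof of Theorem~\ref{thm:market}: Adding Up the Levels}

Give each present buyer the items that only she claims. By Lemma~\ref{lem:xos}, every level then contributes at least $1-Lp\ge1/2$ in expectation. So $\E[\OPT]\ge L/2$.

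By the same lemma, the seller's expected welfare from level $\ell<L$ is at most $2(\rho_\ell+\xi+\beta)+\eps$. From level $L$ it is at most $3$. Since $L\eps=\lambda$, it suffices to prove that $\sum_{\ell<L}\rho_\ell=O(\lambda)$.

Let $X_\ell$ be the number of items of $H^\circ_{\ell+1}$ that are allocated to level $\ell$. By Lemma~\ref{lem:take} and \eqref{eq:params},
\[
\E[X_\ell]\ge n_\ell\,p(1-\xi)\beta\cdot\Es\bigl[\ind[z\in S\text{ and }z\text{ is clean}]\bigr]
\ge\frac{N_{\ell+1}}{128\lambda}\bigl(\rho_\ell-O(\eps)\bigr).
\]
A random item claimed by a fixed buyer of level $L$ fails to be clean with probability at most $\xi(1+Lp)\le\eps/\lambda$. This also bounds the probability that $H^\circ_L$ is empty. When it is nonempty, let $J$ be a uniform item of it. By Lemma~\ref{lem:sym}(ii) and $X_\ell\le|H^\circ_{\ell+1}|\le2N_{\ell+1}$,
\[
\Pr[J\text{ exists and is allocated to level }\ell]
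\ge\frac{\E[X_\ell]}{2N_{\ell+1}}-\frac\eps\lambda
\ge\frac{\rho_\ell-O(\eps)}{256\lambda}.
\]
These events are disjoint for different $\ell$. Hence $\sum_{\ell<L}\rho_\ell\le256\lambda+O(L\eps)=O(\lambda)$.\qed

\subsection{From the Market to Samples}

Let $D_i$ be the distribution that gives buyer $i$ her market valuation with probability $p$, and the zero valuation otherwise. Identify being present with having a nonzero actual valuation. Identify being revealed with having a nonzero sample, which has probability $\xi$. For a revealed buyer, the positions of her nonzero samples are independent noise, which a seller can generate itself. In both versions, the types and the times are drawn without regard to who is present.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use version I. Give each level $m^4$ consecutive slots, and put a buyer with time $\tau$ into slot $\lceil\tau m^4\rceil$ of her level. If two buyers clash, use an arbitrary assignment to distinct slots. A clash has probability at most $m^{-2}$, and the welfare never exceeds $3L/p\le3m$. So clashes contribute $O(1)$ to the expected welfare. Fill the empty slots with dummy buyers whose valuation is always zero. Finally, give the buyers new identities by labeling the $Lm^4\le m^5$ slots with a uniform permutation $\omega$, independent of the market. The buyers arrive slot by slot, so $\omega$ is the arrival order.

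This defines a random product distribution $D$. By Lemma~\ref{lem:uniform}, the types are independent of the set of revealed buyers, and so is the labeling. Given $D$, the samples $\mathbf s$ are therefore $k$ independent draws from $D$. Given $D$, $\mathbf s$, and $\omega$, the actual profile is one more draw from $D$.

Now take a truthful-in-expectation mechanism that is told $\omega$. A seller in the market can simulate it as follows. The seller draws $\omega$ itself. It knows the types and times of the revealed buyers, so it can build the labeled samples. When a present buyer arrives, it feeds the mechanism zero reports for the skipped slots and then her report. If it ever notices a clash, it stops allocating. This seller is monotone, and without a clash its welfare equals that of the mechanism. By Theorem~\ref{thm:market},
\[
\E_D\,\E_{\mathbf s}\bigl[\min_\omega\ALG(\mathbf s,\omega)\bigr]=O(1),
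\qquad\text{while}\qquad \E_D\,\E[\OPT]\ge C/2 .
\]
So the ratio is $\Omega(C)$ for some $D$. Since $\lambda=1$ and $1/p\le4k\log m$, this is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noshow}]
Use version II, and order the buyers by level and time. Here the types and times are also drawn without regard to who is revealed. Given $D$ and the order, the samples and the actual profile are thus independent draws from $D$. A mechanism in the model with no-shows sees no more than a seller in the market. By Theorem~\ref{thm:market}, its ratio is $\Omega(C)$ for some $D$ and some fixed order. With $\lambda=k+1$, this is the stated bound for $k\le\log m$. For larger $k$ there is nothing to prove.

For the second statement, add slots and dummy buyers as in the previous proof, but keep the original identities. The levels and times of the present buyers determine where the zero reports fall. A seller can therefore simulate any mechanism that does not see the identities of arriving buyers.
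\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:secretary}]
We use the reduction of \cite{AKW14}. Draw the set of buyers that the secretary algorithm observes, show it their samples, and give those buyers nothing. Pass on the reports of the other buyers as they arrive. This mechanism is truthful in expectation. The profile that the algorithm receives is distributed according to $D$ and is independent of the observed set. Its guarantee holds for an adversarial order of the remaining buyers, so the mechanism has the same ratio for all orders. Now apply Theorem~\ref{thm:main} with $k=1$.
\end{proof}

\section{Posted-Price Mechanisms for Unknown Orders}

We prove Proposition~\ref{prop:upper}. Buyers break ties in favor of smaller bundles. For a profile from $D$, fix an optimal allocation and, for each buyer, a clause that attains the value of her bundle. Let $w_j$ be the value that its owner's clause gives to item $j$, so that $\sum_jw_j=\OPT$. Put $\mu_j=\E[w_j]$ and $\mu=\E[\OPT]$.

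Suppose that item prices never decrease, and that the prices and items offered to each buyer are independent of her valuation. Let $y_j$ be the final price of item $j$, and let $w'$ be an independent copy of $w$. The argument of \cite{FGL15} gives
\begin{equation}\label{eq:fgl}
\E[\text{total utility}]\ge\sum_j\E\bigl[\ind[j\text{ is never sold}]\,(w'_j-y_j)^+\bigr].
\end{equation}
Indeed, buyer $i$ could draw a fresh profile $\mathbf v'$ and buy the available items of her optimal bundle in $(v_i,\mathbf v'_{-i})$ whose clause value exceeds their price. By independence, we may replace $v_i$ with $v'_i$ in the resulting bound. Passing to the final prices and the final unsold set can only lower the bound. Summing over $i$ gives \eqref{eq:fgl}.

\head{Prices That Keep Items Available.}
We give two pricing rules. Under each, every item stays unsold with probability at least $1/4$, and $\E[\sum_jy_j]\le\Lambda\mu$ for some integer $\Lambda$. Let $X$ be the optimal welfare of one sample profile. A sale at a price of at least $X$ requires $\OPT>X$, which has probability at most $1/2$.

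For (i), give every item the price $X$. Then $\Lambda=m$. When $\OPT\le X$, nothing is sold in any order.

For (ii), we use doubling prices, as in \cite{BGN03,KV12}. Start every price at $X/m$, and take $k_1=4\lceil\log m\rceil$ further samples. When a buyer arrives, insert her at a uniform position among her $k_1$ samples. Each of the $k_1+1$ valuations in turn picks its favorite bundle among the unsold items, and the prices of the picked items double. At the end of the step, the actual buyer receives the bundle that she picked, at the prices that she faced.

Given the past and the list of valuations, her position in the list is uniform. An item is picked at a price below $X$ at most $\lceil\log m\rceil$ times. So it is sold at such a price with probability at most $1/4$. Next, an item in a favorite bundle has a clause value of at least its price. Assign each picked item to the last valuation that picked it. This shows that $\sum_jy_j$ is at most $X$ plus twice the sum of the optima of the $k_1+1$ profiles. We may thus take $\Lambda=2k_1+3$.

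\head{Combining with Estimated Balanced Prices.}
Let $k_0=256\Lambda$, $t_j=k_0\mu_j/16$, $\nu_j=\E[w_j\ind[w_j\le t_j]]$, and $\nu=\sum_j\nu_j$. We have $\Pr[w_j>t_j]\le16/k_0$. By \eqref{eq:fgl}, the rule above has expected welfare at least
\[
\frac{\mu-\nu}4-\frac{16\Lambda\mu}{k_0}=\frac{3\mu-4\nu}{16}.
\]
As an alternative, post the static prices $y_j=\hat w_j/8$, where $\hat w_j$ is the mean of $w_j$ over $k_0$ samples. Adding the revenue to \eqref{eq:fgl} shows that, given these prices, the expected welfare in every order is at least $\sum_j\min\{y_j,\E[(w_j-y_j)^+]\}$. Term $j$ is at least $\nu_j/16$ whenever $\nu_j/2\le\hat w_j\le4\mu_j$. For $\nu_j>0$, this event has probability at least $3/4-\mu_j/(4\nu_j)$, by Markov's inequality and by Chebyshev's inequality for the truncated values. The expected welfare is therefore at least $(3\nu-\mu)/64$.

One of the two bounds is at least $\mu/128$. Choosing between the two rules with a fair coin is thus $256$-competitive and uses $O(\Lambda)$ samples. In case (i), we apply \eqref{eq:fgl} conditional on the samples and bound the indicator from below by $\ind[\OPT\le X]$. The resulting bounds do not involve the order, so the guarantee holds for all orders.\qed

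\section{Open Problems and Future Directions}

For a guarantee over all orders, one sample suffices without incentives, while truthful mechanisms need $m^{\Theta(1)}$ samples. We have not determined the optimal exponent for a given ratio, or the optimal ratio for a given number of samples. In the model with no-shows, the sample complexity lies between $\Omega(\log m/\log\log m)$ and $O(m)$. For a fixed unknown order in which every turn is observed, our construction does not apply, and the bound $O(\log m)$ may not be tight. Finally, the bonus in \eqref{eq:val} makes the target a complement to a pattern of other items. It would be interesting to know whether the separation persists for submodular buyers.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:xos}}

Fix $j\notin A$, and let $g(T)=Cd_j(T)$ for $T\subseteq A$. Adding one item changes $g$ by at most $2C/\Delta=2R/r\le1$. Since $g(\emptyset)=0$, we have $0\le g(T)\le2R|T|/r$. This gives the claims about $h$. It also gives the bounds on $v$, because $4R+4\le\eps r$.

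Define $u_j(T)=4R\cdot\ind[T\ne\emptyset]+\sum_{c\in T}a_c-g(T)$. This function is monotone, and it is at least $4R$ on nonempty sets. For a nonempty $T$, consider the clause that gives each $c\in T$ the value $a_c+(4R-g(T))/|T|$ and gives all other items zero. Its value on $T$ is $u_j(T)$. For a nonempty $T'\subseteq T$,
\[
(4R-g(T))\frac{|T'|}{|T|}\le4R-g(T)-\frac{2R}{r}|T\setminus T'|\le4R-g(T').
\]
So the clause is at most $u_j$ on the subsets of $T$, and by monotonicity on all subsets of $A$. Hence $u_j$ is XOS. The same is then true of
\[
v(S)=\max_{j\notin A}\Bigl(\max\bigl\{u_j(S\cap A),\,4R\cdot\ind[S\ne\emptyset]\bigr\}+4\cdot\ind[j\in S]\Bigr).
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:stable}}

Let $x(a),x^0(a)\in[0,1]^A$ be the vectors of allocation probabilities under $v$ and $v^0$ when the weights are $a$. Fix $u\in\{-1,1\}^A$ and $t\in(0,1]$. Apply \eqref{eq:wmon} to $v$ with weights $a$ and to the XOS valuation $v^0$ with weights $a-tu$. Their difference is $h$ plus the additive function $tu$. The range of $h$ has length at most $3R$, so
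\[
\langle u,x(a)\rangle\ge\langle u,x^0(a-tu)\rangle-3R/t .
\]
Extended by zero, $\sqrt f$ is absolutely continuous on $\mathbb R$, and the integral of its squared derivative is $\pi^2$. Hence $\int(\sqrt{f(x+t)}-\sqrt{f(x)})^2\,dx\le\pi^2t^2$. This squared Hellinger distance is subadditive over independent coordinates, and its square root bounds the total variation distance. So $a$ and $a-tu$ are within total variation distance $\pi t\sqrt r$. Since $\langle u,x^0\rangle$ ranges over an interval of length $r$,
\[
\bigl\langle u,\ \E[x^0(a)]-\E[x(a)]\bigr\rangle\le\pi t\,r^{3/2}+3R/t .
\]
Take $t=\sqrt{3R}\,r^{-3/4}$. The right side is at most $9\sqrt R\,r^{3/4}$, which is at most $r/R=\eps\Delta$ by \eqref{eq:large}. Maximizing over $u$ proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:couple}}

Couple the market in which $i$ is marked with the market in which she is not, using the same values for all other variables of Steps 1 and 2. If $i$ is steered in the first market, then no other marked buyer is within distance two of her. The same other buyers are then steered in both markets. On this event we may give all other buyers the same signs, and hence give $i$ the same history and the same reference bundle. This proves the first inequality.

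For the second, it suffices to show that a marked, unrevealed buyer is steered with probability $1-O(\eps)$. The expected number of other buyers within distance two of her is at most $pr+(pr)^2\le r^2$. So (a) fails with probability at most $\beta r^2\le\eps$. Condition (c) fails with probability at most $\eps+p$. Another buyer of her level claims two items of $A$ with probability at most $n_\ell r^2(r/m_\ell)^2\le r^{-2}$.

It remains to count the crowded items of $A$. Their expected number is $r\chi$. Fix two items of $A$ and another buyer of the level. The two indicators that she claims them are within total variation distance $2(r/m_\ell)^2$ of an independent pair with the same marginals. The events that the two items are crowded therefore have covariance at most $2n_\ell(r/m_\ell)^2\le r^{-4}$. The number of crowded items thus has variance at most $2r\chi$. By Chebyshev's inequality, it is below $q$ with probability at most $8/(r\chi)\le\eps$.\qed

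{\small
\begin{thebibliography}{DKLRS24}

\bibitem[AKW14]{AKW14}
P.~D. Azar, R.~Kleinberg, and S.~M. Weinberg.
Prophet inequalities with limited information.
In \emph{Proceedings of SODA}, 2014.

\bibitem[BBR10]{BBR10}
M.~Babaioff, L.~Blumrosen, and A.~Roth.
Auctions with online supply.
In \emph{Proceedings of EC}, 2010.

\bibitem[BCL+06]{BCL06}
S.~Bikhchandani, S.~Chatterji, R.~Lavi, A.~Mu'alem, N.~Nisan, and A.~Sen.
Weak monotonicity characterizes deterministic dominant-strategy implementation.
\emph{Econometrica}, 74(4), 2006.

\bibitem[BGN03]{BGN03}
Y.~Bartal, R.~Gonen, and N.~Nisan.
Incentive compatible multi unit combinatorial auctions.
In \emph{Proceedings of TARK}, 2003.

\bibitem[BHK+24]{BHKKO24}
K.~Banihashem, M.~Hajiaghayi, D.~R. Kowalski, P.~Krysta, and J.~Olkowski.
Power of posted-price mechanisms for prophet inequalities.
In \emph{Proceedings of SODA}, 2024.

\bibitem[BMW16]{BMW16}
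M.~Braverman, J.~Mao, and S.~M. Weinberg.
Interpolating between truthful and non-truthful mechanisms for combinatorial auctions.
In \emph{Proceedings of SODA}, 2016.

\bibitem[CD26]{CD26}
S.~Chawla and T.~Dang.
Single-sample prophet inequalities: A combinatorial to single-item reduction.
arXiv:2610.03660, 2026.

\bibitem[CZ26]{CZ26}
A.~Cristi and J.~Zhang.
An optimal single-sample prophet inequality for XOS valuations.
arXiv:2612.38511, 2026.

\bibitem[DKL+24]{DKLRS24}
P.~D\"utting, T.~Kesselheim, B.~Lucier, R.~Reiffenh\"auser, and S.~Singla.
Online combinatorial allocations and auctions with few samples.
In \emph{Proceedings of FOCS}, 2024. arXiv:2409.11091.

\bibitem[Dob11]{Dob11}
S.~Dobzinski.
An impossibility result for truthful combinatorial auctions with submodular valuations.
In \emph{Proceedings of STOC}, 2011.

\bibitem[DRWY12]{DRWY12}
Z.~Dvir, A.~Rao, A.~Wigderson, and A.~Yehudayoff.
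Restriction access.
In \emph{Proceedings of ITCS}, 2012.

\bibitem[DSS18]{DSS18}
N.~R. Devanur, B.~Sivan, and V.~Syrgkanis.
Truthful multi-parameter auctions with online supply: An impossible combination.
In \emph{Proceedings of SODA}, 2018.

\bibitem[DV11]{DV11}
S.~Dughmi and J.~Vondr\'ak.
Limitations of randomized mechanisms for combinatorial auctions.
In \emph{Proceedings of FOCS}, 2011.

\bibitem[FGL15]{FGL15}
M.~Feldman, N.~Gravin, and B.~Lucier.
Combinatorial auctions via posted prices.
In \emph{Proceedings of SODA}, 2015.

\bibitem[KNR22]{KNR22}
H.~Kaplan, D.~Naori, and D.~Raz.
Online weighted matching with a sample.
In \emph{Proceedings of SODA}, 2022.

\bibitem[KV12]{KV12}
P.~Krysta and B.~V\"ocking.
Online mechanism design (randomized rounding on the fly).
In \emph{Proceedings of ICALP}, 2012.

\bibitem[Roc87]{Roc87}
J.-C. Rochet.
A necessary and sufficient condition for rationalizability in a quasi-linear context.
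\emph{Journal of Mathematical Economics}, 16(2), 1987.

\bibitem[RS26]{RS26}
A.~Rubinstein and S.~Singla.
Improved combinatorial auctions with and without samples.
arXiv:2610.17517, 2026.

\bibitem[RWW20]{RWW20}
A.~Rubinstein, J.~Z. Wang, and S.~M. Weinberg.
Optimal single-choice prophet inequalities from samples.
In \emph{Proceedings of ITCS}, 2020.

\end{thebibliography}
}

\end{document}
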